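# Energy Harvesting Can Increase Stable Throughput in Cooperative Relay Systems by a Factor of up to $e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the stability region of an $N$-node relay network that harvests its energy with that of the same network with unlimited energy. The nodes use slotted ALOHA on one collision channel with erasures, and the fixed transmission probabilities are optimized separately in each case. Batteries are unlimited, harvests are Bernoulli, and every node has Bernoulli traffic of positive rate. For two nodes, energy constraints are known to be at best harmless. We prove that this holds for three nodes and fails for every $N\ge4$. The largest factor by which harvesting can enlarge the region is less than $e$ for every $N$ and tends to $e$ as $N\to\infty$. For a family of networks with a ring of $n$ relays and one node harvesting at rate $\delta$, the normalized maximum stable throughput converges to $\max\{1-\delta,(1-1/n)^{n-1}\}$. It therefore approaches that of perfect scheduling as the harvesting rate *decreases*. The examples have very lossy links and very light external traffic at the relays.

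## I. Introduction

A node that lives on harvested energy must sometimes stay silent although it has a packet to send. It is natural to count this as a loss, and to regard the network with unlimited energy as the best that a harvesting network can do.

The known stability regions for bursty traffic support this view. Jeon and Ephremides [2] treated two harvesting sources. Pappas, Kountouris, Jeon, Ephremides and Traganitis [1] treated a source and a cooperating relay, both with external traffic. In both cases the region, optimized over the transmission probabilities, is that of saturated nodes whose attempt rates are capped by their harvesting rates. It grows with these rates, and the most favorable outcome in [1] is that the energy constraints become transparent. A two-node model with radio-frequency harvesting is studied in [9].

Larger networks are difficult even with unlimited energy, because the queues interact [3]–[5]. The saturated throughput region is the capacity region of the collision channel without feedback [6]. It is known to equal the stability region for a special arrival process [7], and the stability region is known asymptotically for many small users [8]. Batteries add a further obstacle, since they invalidate sample-path dominance [1], [2].

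In this paper we ask whether unlimited energy is really the best case when the model of [1] has any number of nodes. It is for two and three nodes, and it is not from four nodes on. The largest possible gain with $N$ nodes lies between two consecutive terms of the sequence $1,2,9/4,64/27,\dots$, whose limit is $e$. Thus a shortage of energy at a single relay can close almost the whole gap between ALOHA and collision-free scheduling, with no change to the protocol. The lower bounds come from specially designed networks, while the upper bound holds for all networks in the model.

The closest earlier result we know is by Foss, Kim and Turlikov [10]. They show that harvesting can stabilize infinite-population ALOHA at input rates below $1/e$, when the harvesting rate is inversely proportional to the total backlog. In our model the population is finite and the harvests are independent of the network state. Takagi and Kleinrock [11] improved multi-hop ALOHA by suppressing and accelerating transmissions according to the states of nearby nodes. In our examples an empty battery does the suppressing, and no node knows the state of another.

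Section II gives the model and Section III states the results. Section IV derives sufficient and necessary conditions for stability, Section V proves the theorems, and Section VI concludes.

## II. System Model

There are $N\ge2$ nodes and a destination $D$. Node $i$ holds $Q_i$ packets and $B_i$ energy units, with no limit on either. Its arrival rate is $\lambda_i\in(0,1)$, its harvesting rate is $\delta_i\in(0,1]$, and its transmission probability is $q_i\in(0,1]$. Each slot has four steps, and all random choices are independent.

1. Node $i$ harvests $H_i\sim\mathrm{Bernoulli}(\delta_i)$ units.
2. If $Q_i>0$ and $B_i+H_i>0$, it transmits with probability $q_i$. With $T_i$ the indicator of a transmission, its battery becomes $B_i+H_i-T_i$.
3. If several nodes transmit, no packet moves. If $i$ transmits alone, its packet goes to node $j$ with probability $P_{ij}$, and to $D$ with probability $P_{iD}=1-\sum_jP_{ij}$. The case $j=i$ is an erasure.
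4. Node $i$ receives an external packet with probability $\lambda_i$.

The network of [1] is a case with $N=2$, and the battery content used there is our $B_i+H_i$. A node with $\delta_i=1$ has unlimited energy, and we omit its battery from the state.

We assume that $D$ can be reached from every node. The *loads* $\rho=\lambda(I-P)^{-1}$ are the numbers of lone transmissions per slot that the nodes need.

The network is *stable* if, started with empty queues and batteries, its queue vector is bounded in probability. The definition in [1] asks for a proper limiting distribution. Our results hold under either definition: the necessary conditions use only boundedness, and each recurrent class in our stability proofs contains a state that can repeat itself in an idle slot, so it is aperiodic.

As in [1], we take the union over the transmission probabilities:
$$\mathcal L(\boldsymbol\delta)=\{\lambda\in(0,1)^N:\text{ the network is stable for some }q\}.$$
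The region with unlimited energy is $\mathcal L(\mathbf 1)$.

## III. Main Results

The first proposition is the familiar saturated inner bound, written for our model.

**Proposition 1.** *Suppose that some $y>0$ satisfies $\prod_i(1+y\rho_i)<y$ and $y\rho_i/(1+y\rho_i)<\delta_i$ for all $i$. Then $\lambda\in\mathcal L(\boldsymbol\delta)$.*

*Proof.* See Section IV-B.

The second is an outer bound for any number of nodes and any routing.

**Proposition 2.** *If $\lambda\in\mathcal L(\boldsymbol\delta)$, then at least one of the following holds.*

*(i) $\lambda/\gamma\in\mathcal L(\mathbf 1)$ for every $\gamma>1$.*

*(ii) There are nodes $b\ne f$ and a number $x>0$ such that*
$$(1+x\rho_b)(1+x\rho_f)\Big(1+x\sum_{j\ne b,f}\rho_j\Big)\le x.\tag{1}$$

*Proof.* See Section IV-C.

Define the *harvesting gain* $\Gamma_N$ as the infimum of the numbers $\gamma\ge1$ such that $\mathcal L(\boldsymbol\delta)\subseteq\gamma\mathcal L(\mathbf 1)$ for every $N$-node network and every $\boldsymbol\delta$. Put $\kappa_1=1$ and
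$$\kappa_n=\Big(\frac n{n-1}\Big)^{n-1},\qquad n\ge2.$$

**Theorem 1.** *We have $\Gamma_2=\Gamma_3=1$. For every $N\ge4$,*
$$\Gamma_N>1\qquad\text{and}\qquad\kappa_{N-3}\le\Gamma_N\le\kappa_{N-2}.$$
*In particular, $\Gamma_N<e$ for all $N$, and $\Gamma_N\to e$.*

*Proof.* See Section V-B.

The large gains occur in the following network with $n+3$ nodes. It has a source $S$, a first relay $F$, a ring of relays $R_1,\dots,R_n$, and one further user $Z$:
$$S\longrightarrow F\longrightarrow\{R_1\to R_2\to\cdots\to R_n\to R_1\}\longrightarrow D\longleftarrow Z.$$
For $\theta\le1/2$, $L\ge1$ and $p=\theta/L$, set
$$P_{SF}=P_{FR_1}=\theta,\quad P_{SS}=P_{FF}=1-\theta,\quad P_{R_jD}=p,\quad P_{R_jR_{j+1}}=1-p,\quad P_{ZD}=1,$$
where $R_{n+1}=R_1$. The ring follows the cooperation rule of [1]: a packet that $D$ misses is taken over by a relay that hears it. Node $F$ harvests at rate $\delta$, and all other nodes have unlimited energy. Let
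$$\Lambda(\delta)=\sup\{\lambda_S/p:\lambda\in\mathcal L(\boldsymbol\delta)\}.$$
A packet from $S$ needs $1/p$ lone transmissions in the ring on average, so no scheduler can support $\lambda_S/p>1$.

**Theorem 2.** *For every $n\ge2$ and $\delta\in(0,1]$,*
$$\lim_{L\to\infty}\liminf_{\theta\to0}\Lambda(\delta)=\lim_{L\to\infty}\limsup_{\theta\to0}\Lambda(\delta)=\max\Big\{1-\delta,\ \Big(1-\frac1n\Big)^{n-1}\Big\}.$$

*Proof.* See Section V-A.

*Remark 1:* The mechanism is as follows. Relays that transmit with probability $1-\eta$ do not collide with one another while the ring holds one packet. A second packet slips in with probability of order $\eta$, and it slows the ring by a factor of order $1/\eta$. The loss therefore persists as $\eta\to0$. If $F$ has only a modest reserve, however, it runs out of energy before it can push the second packet in. Occasional long collisions with $Z$ keep the reserve modest although the battery is unlimited. All transmissions of $F$ together occupy only a fraction $\delta$ of the slots.

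*Remark 2:* We obtain the gain on an open set of positive arrival rates, in which the relays' own rates are very small. Positivity matters. Relays with no traffic of their own could avoid mutual collisions by starting empty and using $q_i=1$. With unlimited energy, positive traffic at two such relays produces a permanent deadlock.

## IV. Analysis

### A. Regimes

As in the method of induced chains [12], we allow queues and batteries to equal $\infty$. A node with $Q_i=\infty$ is *saturated*. The enlarged state space is countable and compact, and the law of a jump depends only on which coordinates are zero. The transition kernel is therefore weakly continuous, jointly in the state and in $(\lambda,q)$. In particular, limits of time-averaged distributions are invariant.

A *regime* is the stationary distribution $\pi$ of a positive recurrent class. We also write $\pi$ for probabilities of events during a slot. Let $\iota$ be the probability that the slot is idle, and $s_j$ the probability that $j$ transmits alone. The *drift* of a coordinate is its mean jump. For an infinite coordinate, we use the jump it would make if it were finite and positive. The queues have drift $\lambda+sP-s$.

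We use four facts.

**(R1)** Every invariant distribution is a mixture of regimes. An absorbing set that can be reached from the class of a regime contains that class.

**(R2)** In a regime, a finite coordinate $X$ has zero drift. To see this, apply stationarity to $\min(X,M)$ and let $M\to\infty$. Hence a node with a finite battery transmits with frequency $\delta_i$.

**(R3)** Given the state, the nodes transmit independently. If $j$ transmits with probability $t$ in every state of a set $E$, then
$$(1-t)\,\pi(E,\ j\text{ alone})=t\,\pi(E,\text{ idle}).$$

**(R4)** Call a set $J$ of nodes *isolated* if $P_{ij}=0$ whenever exactly one of $i,j$ is in $J$. Suppose that $J$ is isolated and that $c=\min_{j\in J}s_j/\rho_j$ is attained at a node $j$ whose queue has nonpositive drift. Then $c\ge1$, because $\lambda_j>0$ and
$$c\rho_j=s_j\ge\lambda_j+c\sum_i\rho_iP_{ij}=c\rho_j+(1-c)\lambda_j.$$

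### B. Sufficient Conditions

Call an invariant distribution *escaping* if it is carried by states with an infinite coordinate and every coordinate has nonnegative drift. The next lemma allows zero arrival rates.

**Lemma 1.** *If there is no escaping distribution, then from every finite state the chain almost surely enters a positive recurrent class, and the network is stable. The same holds for all nearby $(\lambda,q)$.*

*Proof.* Start the chain $X$ from a finite state, and let $\pi$ be a limit of its time-averaged distributions along times $t_k\to\infty$. The drift under $\pi$ is $\lim_k(\mathbb EX(t_k)-X(0))/t_k\ge0$. Regimes on finite states contribute zero drift. If $\pi$ had mass at infinity, that part would be escaping after normalization.

So $\pi$ is carried by finite positive recurrent states. The chain hits any finite set $E$ of them with probability at least $\pi(E)$, which proves the first claim. The second holds because, when the parameters converge, any weak limit of escaping distributions is escaping. ∎

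*Proof of Proposition 1.* Take $q_i=y\rho_i/(1+y\rho_i)$, and suppose first that energy is unlimited. In any regime a saturated node has
$$s_i\ge q_i\prod_{j\ne i}(1-q_j)>\rho_i.$$
By (R2) and (R4), a regime with a saturated node has $s\ge\rho$ and $\sum s_i>\sum\rho_i$. An escaping distribution would have $\lambda+sP-s\ge0$ and hence $s\le\rho$. So none exists, and Lemma 1 applies.

With harvesting, $q_i<\delta_i$ makes every battery tend to infinity. For large $t_0$, with probability close to one, the queues after time $t_0$ agree with those of an unlimited-energy network started from $Q(t_0)$. They are therefore stable. ∎

### C. Necessary Conditions

Define the *reduced network* by one change to the model: a node with $q_i>\delta_i$, $Q_i>0$ and $B_i=0$ transmits exactly when it harvests. The next lemma is the discrete-time Burke property [13], written as an intertwining in the sense of [14].

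**Lemma 2.** *If the network is stable, so is the reduced network.*

*Proof.* For each node with $q>\delta$, take an independent variable $G$ with
$$\Pr(G=k)=(1-\psi)\psi^k,\qquad\psi=\frac{\delta(1-q)}{q(1-\delta)}.$$
Put $G=0$ for the other nodes. We claim that adding $G$ to the batteries and running one original slot is equivalent in law to running one reduced slot and then adding an independent copy of $G$.

It suffices to compare the joint law of $T$ and the new battery at one node with $q>\delta$. The claim is immediate unless $Q>0$ and $B=0$. In that case, use
$$\Pr(G+H=k)=\frac\delta q\Pr(G=k-1),\qquad k\ge1.$$
It gives, for all $k\ge0$,
$$\Pr(T=1,\ G+H-T=k)=\delta\Pr(G=k),$$
$$\Pr(T=0,\ G+H-T=k)=(1-\delta)\Pr(G=k),$$
as required.

By induction, the queues of the reduced network started empty have the law of the original queues started with batteries $G$. Each value of this initial state can be reached from the empty state, so the queues are bounded in probability. ∎

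Put $a_i=\min(q_i,\delta_i)$ and $w_i=a_i/(1-a_i)$.

**Lemma 3.** *In every regime of the reduced network, a saturated node $j$ transmits with a constant probability, which is at least $a_j$.*

*Suppose moreover that the network is stable, that $J$ is isolated with $|J|\ge2$, and that $b$ minimizes $w_j/\rho_j$ over $J$. Then $w_b<\infty$, and the reduced network has a regime in which:*

- *$b$ is saturated, transmits with probability $a_b$ in every state, and has nonpositive queue drift;*
- *$\iota>0$, $s_b=w_b\iota$, and $s_j\ge\rho_j$ for all $j\in J$.*

*Proof.* A saturated node whose battery is infinite or omitted transmits with probability $q_j$. If its battery is finite, it transmits with frequency $\delta_j$, and the class contains a state with $B_j=0$. This rules out $q_j\le\delta_j$, since the frequency would then be less than $q_j$. So $q_j>\delta_j$, the set $\{B_j=0\}$ is absorbing, and the node always transmits with probability $\delta_j$.

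Two nodes with $a_i=1$ collide forever once both have packets. Stability therefore gives $w_b<\infty$. Let $\mathcal F$ be the set of states with $Q_b=\infty$, and also with $B_b=0$ if $q_b>\delta_b$. This set is compact and absorbing. In each of its regimes $b$ transmits with probability $a_b$.

Suppose that $Q_b$ has positive drift in every regime in $\mathcal F$. Then there is a $t_0$ such that, from every state of $\mathcal F$, the jumps of $Q_b$ over $t_0$ slots have expected sum at least $1$. Otherwise, a limit of time averages would be an invariant distribution on $\mathcal F$ with nonpositive drift. By Azuma's inequality there is then an $M$ such that, from every state of $\mathcal F$, the partial sums of the jumps stay above $-M$ and tend to infinity with probability at least $1/2$.

From the empty state, the reduced network can reach a state with $Q_b>M$, and with $B_b=0$ if required: let $b$ receive packets and stay silent. While $Q_b>0$, the network evolves as if $Q_b$ were infinite. So $Q_b\to\infty$ with positive probability, contrary to Lemma 2.

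Hence some regime in $\mathcal F$ gives $Q_b$ nonpositive drift. In it $w_b\iota=s_b\ge\lambda_b>0$. By (R3), every saturated $j\in J$ has $s_j/\rho_j\ge w_j\iota/\rho_j\ge s_b/\rho_b$. The minimum of $s_j/\rho_j$ over $J$ is thus attained at $b$ or at a finite queue, and (R4) applies. ∎

We also need a coupling of two networks with unlimited energy and the same $q$ and $P$. The *small* network has rates $\lambda'\le\lambda$ and initial queues $Q'\le Q$. Run the *large* network. In each of its slots, if all the transmitters have packets in the small network, let the small network perform a slot too. It uses the same transmitters, the same routing outcome, and an independent thinning of the same arrivals. Otherwise it pauses.

Conditioning on this event only forces the nodes that are empty in the small network to be silent. So the slots that it performs have the correct law. The order $Q'\le Q$ is preserved, because during a pause $Q_j$ can decrease only if $Q'_j=0$. The two networks have exactly the same idle slots.

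*Proof of Proposition 2.* Take the regime of Lemma 3 with $J$ the set of all nodes.

*Case 1: some $f\ne b$ is saturated or has a finite battery.* Then $f$ transmits with frequency at least $a_f$, so
$$(1-a_b)(1-a_f)\ge\pi(T_b=T_f=0)\ge\iota+\sum_{j\ne b,f}\rho_j.$$
Put $x=1/\iota$. Then $w_b=xs_b\ge x\rho_b$, and $w_f\ge x\rho_f$ by the choice of $b$. Since $1/(1-a_i)=1+w_i$, we obtain (1).

*Case 2: every node other than $b$ has a finite queue and no finite battery.* The regime then describes a stationary ergodic network with unlimited energy, in which $b$ is saturated and uses probability $a_b$. Take this as the large network. Let the small one start empty with rates $\lambda/\gamma$. In the time of the large network,
$$Q'_b(t+1)\le\big(Q'_b(t)-\mathbf 1\{b\text{ alone in slot }t\}\big)^++A(t).$$
Here $A(t)$ counts the thinned external arrivals at $b$ and the packets routed to $b$ in the large network, including erasures at $b$. We have
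$$\mathbb EA(t)-s_b\le-\lambda_b(1-1/\gamma)<0.$$
By Loynes' theorem [15], a recursion of this form with stationary ergodic input and negative mean increment is bounded in probability. Since $Q'_j\le Q_j$ for $j\ne b$, so is $Q'(t)$.

It remains to pass to the small network's own time. On the event that it never enters a positive recurrent class, it spends a vanishing fraction of its slots in any given finite set. It performs every idle slot, so on that event $Q'(t)$ is outside the set for an asymptotic fraction at least $\iota$ of all $t$. Boundedness in probability forces the event to have probability zero. The small network is therefore stable, which is (i). ∎

When no battery is finite we have a sharper bound. Put $h_{bb}=1$, and let $(h_{bj})_{j\ne b}$ solve
$$h_{bj}=P_{bj}+\sum_{i\ne b}h_{bi}P_{ij}.$$
Thus, after a lone transmission by $b$, $h_{bj}$ is the mean number of lone transmissions of that packet by $j$ before it is next at $b$ or is delivered.

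**Lemma 4.** *If the regime of Lemma 3 has no finite battery, then $y=w_b/\rho_b$ satisfies*
$$\prod_{j\in J}(1+y\rho_bh_{bj})\le y.\tag{2}$$

*Proof.* The regime describes a network with unlimited energy and $q_b=a_b$. At most one node has $q_j=1$, because two would deadlock and $\iota>0$. Couple it with a small network that has no external arrivals, has $Q'_b=\infty$, and is otherwise empty. Only the nodes of $J$ take part in the small network.

Put $r_j=q_j/(1-q_j)$ and $d_j=y\rho_bh_{bj}$. For $j\in J\setminus\{b\}$, the load equations give $\rho_j\ge\lambda_j+\rho_bh_{bj}$. Hence $d_j<y\rho_j\le w_j\le r_j$.

Suppose first that all $q_j<1$. In state $k$, a nonempty node $j$ transmits alone with probability $r_j\prod_{i:k_i>0}(1-q_i)$. Up to a state-dependent change of speed, the nodes other than $b$ therefore form a Jackson network with service rates $r_j$, input rates $w_bP_{bj}$ and total flows $d_j$. By Jackson's theorem [16], that network has the invariant measure $\prod_{j\neq b}(d_j/r_j)^{k_j}$.

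Undoing the change of speed gives a product stationary distribution for the slotted chain. Queue $j$ has weight $1$ at zero and weight $(d_j/q_j)(d_j/r_j)^{k-1}$ at $k\ge1$. By continuity, this distribution is also stationary when one $q_j$ equals $1$. It is unique, since the queues other than $b$ can be emptied from every state.

Summing the weights shows that node $j$ transmits with probability $d_j/(1+d_j)$. So the small network is idle with frequency $\prod_{j\in J}(1+d_j)^{-1}$. The large one has the same idle slots and at least as many slots in total, so $\iota$ is at most this product. Now $\rho_b\le s_b=w_b\iota$ gives (2). ∎

### D. A Relay That Is Short of Energy

All our examples have nodes $S,F,Z$ and a *cluster* of $n\ge1$ relays, with the following outcomes of a lone transmission.

- $S$ passes its packet to $F$ with probability $\theta\le1/2$ and otherwise keeps it. We call such a move a *handover*.
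- $F$ passes its packet into the cluster with probability $\theta$ and otherwise keeps it. We call such a move an *injection*.
- A cluster relay sends only to the cluster, to $Z$ or to $D$. The packet leaves the cluster with probability at least $p$.
- $Z$ sends its packet to $S$ or to $D$.

Only $F$ has a battery $B$, and it harvests at rate $\delta<1$. We choose
$$q_S=g<\delta,\qquad q_F=q_Z=1,\qquad q_j=1-\eta\ \text{ in the cluster},$$
with $0<\eta\le1/2$. We take $\lambda_S>0$ and $\lambda_Z=\zeta\in(0,\theta]$. All other arrival rates are zero for now, and Lemma 1 will make them positive. Write
$$r=\frac g{1-g},\qquad w=\frac\delta{1-\delta},\qquad\mu=(1-g)\eta^n,$$
and assume
$$\zeta<\mu(1-\delta),\qquad4(r+w)\theta\eta\le p.\tag{3}$$

Let $K$ be the number of packets in the cluster. A *source regime* is a regime in which $Q_S$ is the only infinite coordinate.

**Lemma 5.** *If $Q_S$ has negative drift in every source regime, there is no escaping distribution.*

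*Proof.* We first show that $B=\infty$ implies $Q_Z=\infty$ in any regime. When $B=\infty$, the set $\{Q_F\ge1,Q_Z\ge1\}$ is absorbing, and in it $Q_Z$ has drift $\zeta>0$. It can be reached from any state with $Q_Z<\infty$. Indeed, if $Q_F=0$, let $Z$ empty and let $S$ obtain and hand over a packet. Then let $F$ keep its packet while one arrives at $Z$. The implication now follows from (R1) and (R2).

Consider the regimes that make up an escaping distribution. Take a state with $Q_Z=\infty$ in which $F$ transmits with probability $t$. No packet can be relayed to $Z$, and $Z$ transmits alone with probability at least $\mu(1-t)$. So $Q_Z+\mu B$ has mean jump at most
$$\zeta-\mu(1-t)+\mu(\delta-t)=\zeta-\mu(1-\delta)<0.$$
In regimes with $Q_Z<\infty$ its drift is zero. Hence $Q_Z$ and $B$ are finite in all the regimes under consideration. These regimes have $\iota>0$: without harvests or arrivals, $F$ can fall silent, $Z$ can then empty, and an idle slot can follow.

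If $Q_F=\infty$, then $B=0$ by (R1). So $s_F=w\iota>r\iota\ge s_S$, and $Q_F$ has drift $\theta(s_S-s_F)<0$. Such regimes are excluded in the same way, and the remaining ones have $s_F=s_S\le r\iota$.

If a cluster relay is saturated, then $K$ has drift at most $\theta r\iota-p\iota(1-\eta)/\eta$, which is negative by (3). Thus only source regimes remain, and the hypothesis excludes them. ∎

Fix a source regime. By (R2) and (R3),
$$s_S=s_F=r\iota,\qquad\pi(T_S=T_F=0)=(1-g)(1-\delta).\tag{4}$$

When $Q_F\ge1$, call $F$ *charged* if $B\ge1$ and *starved* if $B=0$. A starved $F$ transmits exactly when it harvests, and its battery stays empty. A *run* is a maximal interval of slots in which $F$ is charged. Every run starts just after a handover to an empty $F$. During a run $Q_F=1$, the battery does not increase, and no other node transmits alone. A run contains at most one injection, and $K$ is constant until then.

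Define
$$\beta_k=\pi(K=k,\text{ injection}),\qquad\sigma_k=\pi(K=k,\text{ a cluster relay transmits alone}),$$
and $u=\pi(F\text{ charged},\ Q_Z\ge1)$. The next lemma is the main estimate. It shows that a second packet rarely enters the cluster.

**Lemma 6.** *In a source regime,*
$$\sigma_{k+1}\le\beta_k/p\quad(k\ge0),\qquad\beta_k\le2(r+w)\theta\eta\,\sigma_k\quad(k\ge1).\tag{5}$$
*Moreover, there is a $c_0>0$, depending only on $g$ and $\delta$, such that for every $M\ge2/\theta$,*
$$\beta_1\le\frac{64\,\theta^2\eta}{(1-\delta)^2p}\Big(\theta\eta M+\frac u{\zeta M}+\frac{\eta+\zeta/\theta}{c_0}\Big).\tag{6}$$

*Proof.* The count $K$ moves by at most one per slot, and it crosses each level equally often in both directions. This gives $\beta_k\ge p\sigma_{k+1}$.

Let $\tau_k=\pi(K=k,\text{ idle})$. By (R3), $\tau_k\le2\eta\sigma_k$ for $k\ge1$. Injections at level $k$ by a starved $F$ have frequency at most $\theta w\tau_k$. Those by a charged $F$ are no more frequent than handovers at level $k$, whose frequency is $\theta r\tau_k$. This proves (5).

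*Step 1: starvation is rare.* Call a slot *open* if $Z$ and the cluster are silent. Put
$$\alpha=\frac{2w}{r+w}\in(1,2),\qquad\xi=1-\frac{g\theta(\alpha-1)}\delta,\qquad V=\alpha^{Q_F}\xi^B.$$
Note that $1>\xi\ge2-\alpha=\alpha r/w$. Given the state and that the slot is open, $V$ is multiplied on average by the following factor.

- If $Q_F=0$, the factor is $(1+g\theta(\alpha-1))(1-\delta(1-\xi))\le1$.
- If $F$ is charged, it is
$$\Big(1-\frac{(1-g)\theta(\alpha-1)}\alpha\Big)\Big(1+\frac{(1-g)\theta(\alpha-1)\,r}{w\xi}\Big)\le1.$$
- If $F$ is starved, then $V\ge1$ and the factor is $1-c_0\theta$, where
$$c_0=(\alpha-1)(1-g)(1-\delta)(w/\alpha-r)>0.$$

In a slot that is not open, $Q_F$ is unchanged, and $V$ can increase only during a run. Such increases total at most $\alpha<2$ in one run. A run contains a slot that is not open only in two cases: $K\ge1$ at the handover that starts it, or an external packet reaches $Z$ in that slot or during the run. These cases have frequencies at most $\theta\eta$ and $\zeta$.

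Start from a fixed state of the class, sum the expected increments of $V$, divide by time, and use $V\ge0$. In the limit,
$$c_0\theta\,\pi(F\text{ starved, open})\le2(\theta\eta+\zeta).\tag{7}$$

*Step 2: injections by a starved $F$.* Let $E'=\{F\text{ starved},K=1,Q_Z=0\}$. From $E'$ the chain enters $\{F\text{ starved},K=0\}$ with probability at least $(1-\delta)^2p/2$. It can leave that set only by an injection, which needs an open slot. Hence
$$\tfrac12(1-\delta)^2p\,\pi(E')\le\theta\,\pi(F\text{ starved, open}).$$
Starved injections contribute at most $\theta\eta\,\pi(E')$ to $\beta_1$. By (7), this is covered by the last term of (6).

*Step 3: a large battery is rare.* Let $E=\{K=1,\ Q_F=Q_Z=0\}$. Let $\nu$ be the frequency of handovers made from states with $Q_F=0$ and $B>2M$. From $E\cap\{B>2M\}$, the chain enters $\{K=Q_F=0,\ B>2M\}$ with probability at least $(1-\delta)p/2$. It can leave that set only by such a handover. So
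$$\pi(E,\ B>2M)\le\frac{2\nu}{(1-\delta)p}.$$

Consider the $\lceil1/\theta\rceil\le M$ slots after such a handover. The probability that $F$ keeps its packet throughout and that $Z$ receives an external packet is at least
$$(1-\theta)^{2/\theta}\big(1-e^{-\zeta/\theta}\big)\ge\frac\zeta{32\theta}.$$
In that event $F$ still has more than $M$ units, and it collides with $Z$ until they are gone. Different handovers start different runs, so $u\ge\nu M\zeta/(32\theta)$. Therefore
$$\pi(E,\ B>2M)\le\frac{64\,\theta u}{(1-\delta)p\,\zeta M}.\tag{8}$$

*Step 4: injections by a charged $F$.* A run with $K=1$ starts with a handover from a state of $E$. In each such state a handover has probability at most $\theta\eta$. If $B\le2M$ in that state, the run has mean length at most $3M/(1-\delta)$. Each of its slots yields an injection with probability at most $\theta\eta$. Charged injections therefore contribute at most
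$$\theta\eta\Big(\frac{3\theta\eta M}{1-\delta}\,\pi(E)+\pi(E,\ B>2M)\Big)$$
to $\beta_1$. Finally, $(1-\delta)\pi(E)/2\le\sigma_1\le\beta_0/p\le\theta/p$. Together with (8), this gives the first two terms of (6). ∎

## V. Proofs of the Theorems

### A. Proof of Theorem 2

*Achieving $1-\delta$.* Let $\delta<1$, and take the ring as the cluster. Fix $L$ and $g<\delta$. For small $\eta$ and any $\theta\le\eta^{n+1}$, put
$$\zeta=\theta\eta^{1/3},\qquad M=\eta^{-2/3}/\theta.$$
Then (3) holds and $M\ge2/\theta$. Implied constants in this part depend only on $n,L,g,\delta$.

Consider a source regime. Since $u\le1$, Lemma 6 gives $\sigma_2=O(\eta^{4/3})$ and $\sigma_{k+1}\le2(r+w)L\eta\,\sigma_k$ for $k\ge1$. When $K=k\ge1$, at most $\min(k,n)$ relays are nonempty. So exactly one relay transmits with probability at least $\eta^{\min(k,n)-1}/2$. The probability that $S,F,Z$ are silent while several relays transmit is therefore at most
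$$2\sum_{k\ge2}\sigma_k\,\eta^{1-\min(k,n)}=O(\sigma_2/\eta)=O(\eta^{1/3}).$$
Also $\pi(T_Z=1,T_F=0)\le s_Z/\mu=\zeta/\mu=O(\eta)$.

Flow balance in the ring gives $\sum_js_{R_j}=\theta s_F/p=Lr\iota$. Splitting the event $T_S=T_F=0$ in (4) into its cases, we obtain
$$(1-g)(1-\delta)\le(1+Lr)\iota+O(\eta^{1/3}).$$
The drift of $Q_S$ is $\lambda_S-\theta r\iota$. It is negative in every source regime if
$$\frac{\lambda_S}p<\frac{Lr}{1+Lr}(1-g)(1-\delta)-O(\eta^{1/3}).$$
By Lemmas 5 and 1 the network is then stable, and it remains so when the zero arrival rates are made positive and small. Since $\eta$ can be arbitrarily small,
$$\liminf_{\theta\to0}\Lambda(\delta)\ge\frac{Lr}{1+Lr}(1-g)(1-\delta).$$
With $r=L^{-1/2}$, the right side tends to $1-\delta$ as $L\to\infty$.

*Achieving $1/\kappa_n$.* Let $\lambda_S=vp$ with $0<v<1/\kappa_n$, and let the other rates be $o(p)$. As $L\to\infty$, the loads of $S,F,Z$ tend to zero and each ring load tends to $v/n$. Put $y=n/((n-1)v)$. Then
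$$\prod_i(1+y\rho_i)\to\Big(\frac n{n-1}\Big)^n=\kappa_nvy<y.$$
So Proposition 1 applies for large $L$, for any fixed $\delta\in(0,1]$.

*Converse.* Let the network be stable. Apply Lemma 3 with $J$ the set of all nodes except $Z$. If $F$ has a finite battery in the resulting regime, it transmits with frequency $\delta$. Then
$$\lambda_S/p\le\sum_j\rho_{R_j}\le\sum_js_{R_j}\le1-\delta.$$

Otherwise Lemma 4 applies. A packet that enters the ring is sent alone by $R_j$ on average
$$\frac{(1-p)^{j-1}}{1-(1-p)^n}\ge\frac{(1-p)^n}{np}$$
times. For $b\in\{S,F\}$ we thus have $\rho_b\ge\lambda_S/\theta$ and $h_{bR_j}\ge\theta(1-p)^n/(np)$. For $b$ in the ring, $\rho_b\ge\lambda_S(1-p)^n/(np)$ and $h_{bR_j}\ge(1-p)^n$.

In both cases $\rho_bh_{bR_j}\ge v/n$, where now $v=(1-p)^{2n}\lambda_S/p$. By (2), $(1+yv/n)^n\le y$. Hence
$$v\le\max_{t>0}\ t(1+t/n)^{-n}=1/\kappa_n.$$
Letting $p\to0$ completes the proof. ∎

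*Remark 3:* A gain approaching $2$ needs no cyclic routing. Replace the ring by two relays in series, with $p'=2\theta/L$ and
$$P_{R_1R_2}=(1-\epsilon)p',\qquad P_{R_1D}=\epsilon p',\qquad P_{R_2D}=p',$$
all other outcomes being erasures. For fixed $\epsilon>0$, the first part of the proof applies with $p=\epsilon p'$ and $s_{R_1}+s_{R_2}\le Lr\iota$. So $\lambda_S/p'$ can approach $(1-\delta)/2$. With unlimited energy, $(1-\epsilon)\lambda_S/p'\le1/4$. This follows from (2) if $b\ne R_2$. If $b=R_2$, it follows from
$$\rho_{R_1}\rho_{R_2}\le s_{R_1}s_{R_2}\le a_b(1-a_b)\,\pi(T_{R_1}=1)\,\pi(T_{R_1}=0)\le\tfrac1{16}.$$

### B. Proof of Theorem 1

*Upper bounds.* Let $\lambda\in\mathcal L(\boldsymbol\delta)$. By Proposition 2, we only need to treat the case in which (1) holds. Suppose that some $x'>0$ and $\kappa\ge1$ satisfy
$$\prod_j(1+x'\rho_j)\le\kappa x'.\tag{9}$$
Then Proposition 1 with $y=\gamma x'$ gives $\lambda/\gamma\in\mathcal L(\mathbf 1)$ for every $\gamma>\kappa$. For $N\le3$, inequality (1) is (9) with $\kappa=1$. Hence $\Gamma_2=\Gamma_3=1$.

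For $N\ge4$, put $m=N-2$, $\bar\rho=\sum_{j\ne b,f}\rho_j$ and $t^*=m/(m-1)$. The inequality of arithmetic and geometric means gives
$$\prod_{j\ne b,f}(1+x'\rho_j)\le(1+x'\bar\rho/m)^m.$$
The function $(1+t/m)^m/(1+t)$ is nondecreasing for $t\ge0$, and $(1+t^*/m)^m=\kappa_mt^*$. So the function is at most $\kappa_m$ on $[0,t^*]$. If $x\bar\rho\le t^*$, then (1) gives (9) with $x'=x$ and $\kappa=\kappa_m$.

Otherwise take $x'=t^*/\bar\rho<x$. By (1),
$$\prod_j(1+x'\rho_j)\le(1+x\rho_b)(1+x\rho_f)\,\kappa_mx'\bar\rho\le\kappa_mx'\frac{x\bar\rho}{1+x\bar\rho}\le\kappa_mx'.$$
Thus $\Gamma_N\le\kappa_{N-2}$.

*Lower bound for $N\ge5$.* Apply Theorem 2 with $n=N-3$. The inclusion $\mathcal L(\boldsymbol\delta)\subseteq\gamma\mathcal L(\mathbf 1)$ implies $\Lambda(\delta)\le\gamma\Lambda(1)$. In the limit, $1-\delta\le\gamma/\kappa_n$. Letting $\delta\to0$ gives $\Gamma_N\ge\kappa_{N-3}\ge2$.

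*Four nodes.* It remains to prove $\Gamma_4>1$. In the setting of Section IV-D, let the cluster be one relay $R$, with
$$P_{RZ}=p=1,\qquad P_{ZS}=1-\theta^3,\qquad P_{ZD}=\theta^3.$$
Write $\lambda_S=\theta^4v$. Let $r$ maximize
$$\phi(d)=\frac d{(1+d)^2(1+\theta d)^2}$$
over $d>0$. As $\theta\to0$, we have $r\to1$ and $\phi(r)\to1/4$.

First suppose that energy is unlimited and the network is stable. Put $\ell_S=\ell_F=1/\theta$ and $\ell_R=\ell_Z=1$. Then $\rho_j\ge\theta v\ell_j$ and $h_{bj}\ge(1-\theta^3)\ell_j/\ell_b$ for all $b,j$. Applying (2) with $d=y(1-\theta^3)v$ gives
$$(1-\theta^3)v\le\phi(d)\le\phi(r).\tag{10}$$

Now let $F$ harvest. Take $g=r/(1+r)$, $\delta=g+\theta^3$, and
$$z=\theta^{1/3},\qquad\eta=\min(\theta^7,c_0\theta),\qquad\zeta=z\theta\eta,\qquad M=\frac z{\theta\eta}.$$
For small $\theta$, (3) holds and $M\ge2/\theta$. Implied constants below are absolute.

Consider a source regime, and let $\chi=\pi(T_R=T_Z=1,\ T_S=T_F=0)$. Flow balance gives $s_R=\theta r\iota$ and $s_Z=\theta r\iota+\zeta$. So (4) becomes
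$$(1-g)(1-\delta)=(1+2\theta r)\iota+\zeta+\chi.\tag{11}$$

By (R3), $\eta\chi\le\pi(K\ge1,\ Z\text{ alone})$. The count $K$ cannot change while $Z$ holds a packet. So a packet that $Z$ sends while $K\ge1$ entered $Z$ in a slot that ended with $K\ge1$. External packets of this kind have frequency $\zeta\pi(K\ge1)$. Relayed ones left $R$ when $K\ge2$, so their frequency is $\sum_{k\ge1}\beta_k$. By (3) and (5), this sum is at most $2\beta_1$. Hence
$$\chi\le z\theta\,\pi(K\ge1)+2\beta_1/\eta.\tag{12}$$

We use (12) twice. Since $\sigma_1\le\theta$, inequality (5) gives $\beta_1/\eta=O(\theta^2)$, so $\chi=O(\theta)$. By (11), a slot is then open with probability
$$\frac{\iota+s_F}{1-g}=\frac\iota{(1-g)^2}=1-O(\theta).$$
It follows that $u=O(\theta)$ and $\pi(K\ge1)=O(\theta)$. Now (6) gives
$$\beta_1/\eta=O\big(\theta^2(z+\theta/z^2+\theta)\big)=O(\theta^{7/3}),$$
and (12) improves to $\chi=O(\theta^{7/3})$.

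Substituting in (11), and using $1-g=1/(1+r)$, we find
$$r\iota=\phi(r)\,\frac{(1+\theta r)^2}{1+2\theta r}\,\big(1-O(\theta^{7/3})\big)=\phi(r)\big(1+\theta^2+o(\theta^2)\big).$$
Choose $v=\phi(r)(1+\theta^2/2)$. Since $\zeta\le\theta^8$, the drift of $Q_S$ satisfies
$$\lambda_S+(1-\theta^3)s_Z-\theta s_S\le\theta^4(v-r\iota)+\zeta<0$$
for small $\theta$. By Lemmas 5 and 1, the network is stable at this $\lambda_S$ with all arrival rates positive. Comparison with (10) gives
$$\Gamma_4\ge(1+\theta^2/2)(1-\theta^3)>1.\qquad∎$$

## VI. Conclusions

We studied random access relay networks with unlimited batteries and external traffic at every node. With at most three nodes, energy constraints cannot enlarge the stability region, except possibly on its boundary. With four or more they can, so the region need not grow with the harvesting rates, and the two-node characterization of [1] does not extend to general networks. The gain is always less than $e$, and no smaller constant bounds it for all network sizes.

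We have not determined the exact value of $\Gamma_N$ between $\kappa_{N-3}$ and $\kappa_{N-2}$. We also leave open whether a gain is possible without relaying, or when all nodes generate comparable traffic.
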